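# Root Finding on Cayley Graphs of Semisimple Linear Groups and Hyperbolic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection spreads from an unknown vertex of a Cayley graph, and we see only the set of infected vertices at the moment its size reaches $n$. We construct confidence sets for the source with error probability $\varepsilon$ and size polynomial in $1/\varepsilon$, uniformly in $n$. The group may be any finitely generated linear group with no infinite solvable normal subgroup, such as $\mathrm{SL}_d(\mathbf Z)$, any finitely generated acylindrically hyperbolic group, or a finite product of these. The transmission delays may be i.i.d. with an exponential moment, or merely stationary and bounded away from $0$ and $\infty$. For the second class of delays, polynomial size is in general necessary. For the first, we also treat nonamenable reductive linear groups and the product of $\mathbf Z^d$ with a regular tree of degree at least three. When the i.i.d. delays are also bounded away from $0$, we show that the height of the infected set is exponentially concentrated on every nonamenable Cayley graph.

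## 1. Introduction

How much a large random structure remembers about its first vertex was studied by Haigh [16] for recursive trees, and by Shah and Zaman [23, 24] for rumors spreading on a tree. Bubeck, Devroye and Lugosi [9] discovered that the root can often be confined to a set whose size does not grow with the structure. Many such results are now known; see, for example, [2, 3, 4, 8, 13, 20].

This paper concerns infections on graphs with cycles. Let $\Gamma$ be an infinite group with identity $o$, and let $S\not\ni o$ be a finite symmetric generating set. The Cayley graph $G$ has vertex set $\Gamma$ and edges $\{x,xs\}$, $s\in S$. Each edge $e$ carries a random *delay* $\omega_e>0$. We assume one of the following.

- **(I)** The delays are i.i.d., and $\mathbf E e^{\beta\omega_e}<\infty$ for some $\beta>0$.
- **(S)** The delays lie in a fixed interval $[a,b]\subset(0,\infty)$, and their joint law is invariant under left multiplication by $\Gamma$.

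Let $\tau(x,y)$ be the least total delay of a path from $x$ to $y$, and put
$$B_t(x)=\{y:\tau(x,y)\le t\},\qquad \sigma_n(x)=\min\{t:|B_t(x)|\ge n\},\qquad A_n(x)=B_{\sigma_n(x)}(x).$$
We call $A_n(x)$ the *infected set* and $x$ its *root*. Exponential delays give the susceptible–infected model of [20, 23], also known as the Eden or Richardson model.

A *root-finding algorithm* is a map $\Phi$ from finite subsets of $\Gamma$ to subsets of $\Gamma$. Its *size* is $\sup_A|\Phi(A)|$, and its *error probability* is $\sup_x\mathbf P\{x\notin\Phi(A_n(x))\}$. The algorithm knows the group. It sees neither the delays nor who infected whom.

For exponential delays on a regular tree of degree at least three, Khim and Loh [20] obtained error $\varepsilon$ with size independent of $n$. They named the extension to more general graphs as the main direction left open. The optimal size on regular trees is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ [3]. Both proofs rest on Pólya urns for the sizes of branches. Dawkins, Li and Xu [11] construct valid confidence sets on arbitrary networks, but without a bound on the size that is uniform in $n$. We know of no published bound of that kind for a Cayley graph other than a tree.

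Our starting point is the analysis of leaf stripping by Addario-Berry, Brandenberger, Briend, Broutin and Lugosi [2]. They recognize the root of a uniform attachment tree by the fact that the tree extends far from it in two directions, and obtain confidence sets of size polynomial in $1/\varepsilon$. To find the two directions, they split the tree into conditionally independent copies of itself. Cycles destroy this decomposition. We show that a weaker fact is enough: the infected set contains a smaller infected set grown from any nearby vertex. By choosing that vertex well, we can steer the smaller set in a prescribed direction.

We make "direction" precise as follows. A set $U\subset\Gamma$ is a *trap* if there is a finite set $F\subset\Gamma$ such that
$$FU\subset U\qquad\text{and}\qquad Fy\cap U\neq\varnothing\ \text{ for every }y\in\Gamma .$$
Traps $U_1,\dots,U_k$ form a *frame* if
$$D:=\sup_{y_1,\dots,y_k\in\Gamma}\#\{x\in\Gamma: y_i\in xU_i\text{ for all }i\}<\infty .$$
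For example, in the free group on $s_1,s_2$, the reduced words beginning with $s_1$ form a trap, with $F=\{s_1,s_1s_2\}$. Three different first letters give a frame, because $x$ must then be the median of $y_1,y_2,y_3$.

**Algorithm.** Fix a frame and a threshold $\alpha\in(0,1)$. If $|A|\le1/\alpha$, let $R_\alpha(A)=A$. Otherwise, let
$$R_\alpha(A)=\{x\in\Gamma:\ |A\cap xU_i|\ge\alpha|A|\ \text{ for all } i\}.$$

We prove that this algorithm works whenever a frame exists, and that frames exist in many groups whose geometry is far from that of a tree. A group is *linear* if it embeds in $\mathrm{GL}_d$ over some field.

**Theorem 1.** *Let $\Gamma$ be a direct product of finitely many groups, each of which is finitely generated and either*

1. *linear, with no infinite solvable normal subgroup, or*
2. *acylindrically hyperbolic.*

*Then $\Gamma$ has a frame. On any Cayley graph of $\Gamma$, under* (I) *or* (S)*, there exist $C,\gamma>0$ with the following property. For every $\varepsilon\in(0,1)$ there is an $\alpha$ such that $R_\alpha$ has size at most $C\varepsilon^{-\gamma}$ and, for every $n$, error probability at most $\varepsilon$.*

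The first class contains all finitely generated Zariski-dense subgroups of semisimple algebraic groups, and in particular $\mathrm{SL}_d(\mathbf Z)$ for every $d\ge2$. The second contains all non-elementary hyperbolic groups and the mapping class groups of closed surfaces of genus at least two [22].

Under (S), the delays may be strongly dependent. In this generality no algorithm improves on Theorem 1, except in the value of the exponent.

**Theorem 2.** *On every Cayley graph of exponential growth, there are delays satisfying* (S)*, with values in $\{1,2,3\}$, and a constant $\gamma'>0$ such that the following holds. For all sufficiently small $\varepsilon$ and all $n\ge n_0(\varepsilon)$, every root-finding algorithm with error probability at most $\varepsilon$ has size at least $\varepsilon^{-\gamma'}$.*

Theorem 1 does not cover the product of a regular tree with $\mathbf Z$. Independence of the delays lets us locate the root in such flat directions too. Call a linear group *reductive* if the identity component of its Zariski closure is reductive. Every completely reducible linear group has this property.

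**Theorem 3.** *Let $\Gamma$ be finitely generated and nonamenable. Suppose that $\Gamma$ is a reductive linear group, or that $\Gamma=\Gamma'\times\mathbf Z^d$ with $\Gamma'$ as in Theorem 1. On any Cayley graph of $\Gamma$, under* (I)*, there exist $C,\gamma>0$ such that for all $\varepsilon\in(0,1)$ and all $n$, some root-finding algorithm has size at most $C\varepsilon^{-\gamma}$ and error probability at most $\varepsilon$. The algorithm depends on $n$ and on the law of the delays.*

Our last result returns to the quantities behind leaf stripping. Let $\operatorname{ecc}_n(x)$ be the largest graph distance from $x$ to a vertex of $A_n(o)$. Thus $\operatorname{ecc}_n(o)$ is the height of the infected set. The minimizers of $\operatorname{ecc}_n$ are its *Jordan centers*, a standard estimator of the source [21]. On a tree, they are the last vertices to be removed by leaf stripping.

**Theorem 4.** *In each of the following cases there exist $C,c>0$ such that the conclusion holds for all $n$ and all $u>0$.*

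1. *Let $G$ be any Cayley graph of a finitely generated nonamenable group. Assume* (I)*, with delays bounded below by a positive constant. If $m_n$ is a median of $\operatorname{ecc}_n(o)$, then*
$$\mathbf P\{|\operatorname{ecc}_n(o)-m_n|>u\}\le Ce^{-cu}.$$
2. *Let $G$ be a Cayley graph of a non-elementary hyperbolic group, and assume* (S)*. With probability at least $1-Ce^{-cu}$,*
$$\operatorname{ecc}_n(x)\ge \operatorname{ecc}_n(o)+d(o,x)-u\quad\text{for all }x\in\Gamma .$$
*On this event, every Jordan center is within distance $u$ of the root.*

**Remarks.**

- In Theorem 1, it is enough to see polynomially many (in $1/\varepsilon$) uniformly sampled infected vertices, however large $n$ is. See Section 3.2.
- Traps are modeled on the ping-pong constructions of Tits [25], the finite sets of Abels, Margulis and Soifer [1], and the Schottky sets used for random walks in [15]. They are close to the strongly completely syndetic sets of [18]. Locating a point of a hyperbolic space from three directions is classical. Our contribution is to show that every trap captures a positive fraction of the infected set, and to assemble traps into frames.
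- Theorem 4(1) is the counterpart of the height bound on which [2] relies. Tightness of passage times to spheres was proved for trees by Dekking and Host [12]. Benjamini and Zeitouni [5] extended it to a class of graphs that includes hyperbolic lattices. We use a different tool, the known spectral gap of Bernoulli shifts over nonamenable groups (see [17]).
- We do not treat all nonamenable groups. The product of a free group with the Heisenberg group, for instance, is not covered. Nor do we claim that polynomial size is optimal for exponential delays. On regular trees it is not [3].

### 1.1. Notation

We write $d(x,y)$ for the graph distance, $|x|=d(o,x)$, and $\Delta=|S|$. The number of vertices in a graph ball of radius $r$ is $V(r)$. We omit the argument $o$ from $A_n$, $B_t$ and $\sigma_n$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the graph, the traps and the law of the delays, but never on $n$.

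## 2. Preliminaries

### 2.1. Comparing infections from nearby roots

Under (I), a given self-avoiding path with $\ell$ edges has total delay at most $u$ with probability at most
$$e^{\lambda u}\big(\mathbf Ee^{-\lambda\omega_e}\big)^\ell \tag{1}$$
for every $\lambda>0$. Since $\mathbf Ee^{-\lambda\omega_e}\to0$ as $\lambda\to\infty$, almost surely only finitely many self-avoiding paths from a given vertex have delay at most $u$. Hence the sets $B_t(x)$ are finite and optimal paths exist. Under (S) this is clear.

Fewer than $n$ vertices are infected strictly before time $\sigma_n(x)$. Every other vertex of $A_n(x)$ is either $x$ or a neighbor of one of them. Thus
$$n\le|A_n(x)|\le(\Delta+1)n. \tag{2}$$
The triangle inequality gives $\sigma_n(x')\le\sigma_n(x)+\tau(x,x')$, and therefore
$$A_n(x')\subset B_{\sigma_n(x)+2\tau(x,x')}(x). \tag{3}$$
There is also a constant $C_1$ such that
$$\mathbf P\{\tau(o,f)>C_1j\}\le e^{-j}\qquad\text{whenever } j\ge1\text{ and }|f|\le j. \tag{4}$$
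Under (I) this is a Chernoff bound along a fixed path. Under (S) we may take $C_1=b$.

For a function $w:\Gamma\to(0,\infty)$, write $w(A)=\sum_{y\in A}w(y)$.

**Lemma 5.** *Suppose that $w(y')\le e^\kappa w(y)$ for all adjacent $y,y'$. There is a constant $C$, depending on $\kappa$, such that for all $n\ge1$ and $u\ge0$,*
$$\mathbf E\left[\frac{w(B_{\sigma_n+u})}{w(A_n)}\right]\le Ce^{Cu}.$$

*Proof.* Condition on $A_n=A$, and let $y\in B_{\sigma_n+u}\setminus A$. On an optimal path from $o$ to $y$, let $z$ be the vertex that follows the last visit to $A$. Since $\tau(o,z)>\sigma_n$, the part of the path from $z$ to $y$ has delay at most $u$, and it avoids $A$.

Let $N_\ell(z)$ count the self-avoiding paths from $z$ that have $\ell$ edges, avoid $A$, and have delay at most $u$. Writing $\partial A$ for the set of outside neighbors of $A$, we get
$$w(B_{\sigma_n+u})\le w(A)+\sum_{z\in\partial A}w(z)\sum_{\ell\ge0}e^{\kappa\ell}N_\ell(z),\qquad w(\partial A)\le\Delta e^\kappa w(A).$$

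Under (S), we have $N_\ell(z)\le\Delta^\ell$, and $N_\ell(z)=0$ for $\ell>u/a$. The claim follows.

Under (I), the event $\{A_n=A\}$ is determined by the delays of the edges that meet $A$. The other delays therefore remain i.i.d. after conditioning. Choose $\lambda$ with $\Delta e^\kappa\,\mathbf Ee^{-\lambda\omega_e}\le1/2$. By (1), the sum over $\ell$ has conditional expectation at most $2e^{\lambda u}$. ∎

The first paragraph of this proof also shows that, if all delays are at least $a>0$, then
$$\text{every vertex of }B_{\sigma_n(x)+u}(x)\text{ is within distance }1+u/a\text{ of }A_n(x). \tag{5}$$

**Lemma 6.** *There is a constant $C_2>0$ such that the following holds. Let $j\ge1$, $|f|\le j$ and $n\ge e^{C_2j}$, and put $n'=\lfloor ne^{-C_2j}\rfloor$. Then*
$$\mathbf P\{A_{n'}(f)\subset A_n\}\ge1-2e^{-j}.$$

*Proof.* Let $t=\sigma_{n'}(f)$. By (2), translation invariance, and Lemma 5 with $w\equiv1$,
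$$\mathbf E|B_{t+2C_1j}(f)|\le Ce^{Cj}n'\le e^{-j}n,$$
provided $C_2$ is large enough. By Markov's inequality and (4), with probability at least $1-2e^{-j}$ we have both $|B_{t+2C_1j}(f)|<n$ and $\tau(o,f)\le C_1j$. In that case,
$$A_{n'}(f)=B_t(f)\subset B_{t+C_1j}(o)\subset B_{t+2C_1j}(f).$$
The set $B_{t+C_1j}(o)$ thus has fewer than $n$ vertices, so it is contained in $A_n$. ∎

### 2.2. Traps and frames

Let $U$ be a trap with associated set $F$. Let $f=f_m\cdots f_1$, where the $f_i$ are independent and uniform in $F$. Starting from any $y$, each multiplication enters $U$ with probability at least $1/|F|$, and none leaves $U$. Hence
$$\mathbf P\{fy\notin U\}\le q^m\quad\text{for every }y\in\Gamma,\qquad\text{where } q=1-1/|F|<1. \tag{6}$$

The definitions of traps and frames make sense in any group. In a finite group, the whole group is a trap and forms a frame by itself.

**Lemma 7.**

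1. *Left translates of traps are traps. So are preimages of traps under surjective homomorphisms.*
2. *Suppose that $\Gamma$ has finitely many homomorphisms onto groups with frames, and that their kernels have finite intersection. Then $\Gamma$ has a frame.*
3. *Let $\Gamma_0$ have finite index in $\Gamma$, and let $T\ni o$ be a set of representatives of the cosets $\Gamma_0y$. If $U$ is a trap in $\Gamma_0$, then $UT$ is a trap in $\Gamma$. If $\Gamma_0$ has a frame, then so does $\Gamma$.*

*Proof.* For the translate $hU$, use the set $hFh^{-1}$. For a preimage, use one lift of each element of $F$.

For the second claim, take the preimages of all the traps in all the frames. Given the points $y_i$, the image of $x$ under each homomorphism has boundedly many possible values. Hence so does $x$.

For the third claim, write each $y\in\Gamma$ uniquely as $y=\overline yt$, with $\overline y\in\Gamma_0$ and $t\in T$. The set $F$ that works for $U$ also works for $UT$. Moreover, for $z\in\Gamma$ and $x_0\in\Gamma_0$,
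$$y\in zx_0UT\iff\overline{z^{-1}y}\in x_0U. \tag{7}$$
So if $(U_i)$ is a frame in $\Gamma_0$ with constant $D$, then each coset $z\Gamma_0$ contains at most $D$ elements $x$ with $y_i\in xU_iT$ for all $i$. ∎

## 3. Proof of Theorem 1

We first analyze the algorithm for an arbitrary frame, and then construct frames. Since $R_\alpha(xA)=xR_\alpha(A)$, we may assume that the root is $o$.

### 3.1. Detection of the root

**Lemma 8.** *For every trap $U$ there exist $C,c>0$ such that, for all $n$ and all $\alpha\in(0,1)$,*
$$\mathbf P\big\{|A_n|>1/\alpha\ \text{ and }\ |A_n\cap U|<\alpha|A_n|\big\}\le C\alpha^c .$$

*Proof.* Let $M\ge1$ bound the lengths of the elements of $F$. Let $m$ be the largest integer such that, with $j=Mm$,
$$\alpha\le\frac{e^{-C_2j}}{4(\Delta+1)} .$$
By increasing $C$, we may assume that $m\ge1$. If $n<e^{C_2j}$, then $|A_n|\le1/\alpha$ by (2), and there is nothing to prove.

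Otherwise, let $n'$ be as in Lemma 6. Take $f=f_m\cdots f_1$ as in (6), independently of the delays, so that $|f|\le j$. Given $f$, the set $A'=f^{-1}A_{n'}(f)$ has the law of $A_{n'}$. It is therefore independent of $f$. Applying (6) to each of its elements gives
$$\mathbf E\left[\frac{|A_{n'}(f)\setminus U|}{|A_{n'}(f)|}\right]=\mathbf E\left[\frac1{|A'|}\sum_{y\in A'}\mathbf 1\{fy\notin U\}\right]\le q^m .$$
By Markov's inequality and Lemma 6, with probability at least $1-2q^m-2e^{-j}$, at least half of $A_{n'}(f)$ lies in $U$ and all of it lies in $A_n$. On this event,
$$|A_n\cap U|\ge\frac{n'}2\ge\frac{ne^{-C_2j}}4\ge\alpha|A_n| .$$
Finally, $2q^m+2e^{-j}\le C\alpha^c$ by the choice of $m$. ∎

### 3.2. Size of the confidence set

**Lemma 9.** *Let $U_1,\dots,U_k$ be a frame with constant $D$, and let $\mu$ be a probability measure on the group. At most $D\alpha^{-k}$ elements $x$ satisfy $\mu(xU_i)\ge\alpha$ for all $i$.*

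*Proof.* If $Y_1,\dots,Y_k$ are independent with law $\mu$, then
$$\sum_x\prod_{i=1}^k\mu(xU_i)=\mathbf E\,\#\{x:Y_i\in xU_i\text{ for all }i\}\le D.$$
Each of the elements in question contributes at least $\alpha^k$ to the sum. ∎

Taking $\mu$ uniform on $A$ shows that $R_\alpha$ has size at most $D\alpha^{-k}$. By Lemma 8 and a union bound over the $k$ traps, its error probability is at most $C\alpha^c$, where we may assume $C\ge1$. The choice $\alpha=(\varepsilon/C)^{1/c}$ gives the bounds of Theorem 1 for every group that has a frame.

The sampling claim in the introduction also follows. Draw $N=\lceil\alpha^{-1}\log(k/\varepsilon)\rceil$ independent uniform vertices of $A_n$. Return these vertices, together with every $x$ such that each $xU_i$ contains one of them. The output has at most $N+DN^k$ elements. If $o\in R_\alpha(A_n)$, then the output misses $o$ with probability at most $ke^{-\alpha N}\le\varepsilon$.

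It remains to construct frames. By Lemma 7(2), we may treat each factor of $\Gamma$ separately.

### 3.3. Frames for acylindrically hyperbolic groups

In a metric space $X$, write $(x|y)_z=\frac12\big(d(z,x)+d(z,y)-d(x,y)\big)$. A geodesic space is $\delta$-hyperbolic if, for all points $x,y,z,z'$,
$$(x|y)_z\ge\min\{(x|z')_z,(y|z')_z\}-\delta . \tag{8}$$
We use the following standard facts; see [10, Chapters 3 and 6]. Isometries extend to homeomorphisms of the metrizable space $X\cup\partial X$. For a fixed base point $p$, two distinct boundary points have neighborhoods between which $(\cdot|\cdot)_p$ is bounded. A loxodromic isometry $g$ has two fixed points $g^+,g^-\in\partial X$. For any neighborhoods $W^\pm$ of $g^\pm$, all high powers of $g$ map the complement of $W^-$ into $W^+$.

**Lemma 10.** *Let $\Gamma$ act by isometries on a $\delta$-hyperbolic space with base point $p$. Suppose that two elements of $\Gamma$ are loxodromic and have no common fixed point. Then there are traps $U_1,U_2,U_3$ and a constant $Q$ such that*
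$$(yp|y'p)_p\le Q\qquad\text{whenever }y\in U_i,\ y'\in U_{i'},\ i\ne i'.$$
*Moreover, if $xU_i\cap x'U_i\neq\varnothing$ for $i=1,2,3$, then $d(xp,x'p)\le2(Q+\delta)$.*

*Proof.* Let $g,h$ be the two elements. After replacing $h$ by a high power, neither $hg^+$ nor $hg^-$ equals $g^-$. Choose a neighborhood $W^-$ of $g^-$ that is disjoint from $hW^-$ and whose closure contains neither $g^+$ nor $hg^+$. If $W$ is a sufficiently small neighborhood of $g^+$, then $W$ and $hW$ both avoid $W^-$.

Choose $\ell$ such that $g^\ell$ maps the complement of $W^-$ into $W$. Both $g^\ell$ and $g^\ell h$ map $W$ into itself. Every point $z$ is mapped into $W$ by at least one of them, since $z$ and $hz$ cannot both lie in $W^-$. Hence $\{y:yp\in W\}$ is a trap. The same argument applies at $g^-$ and at $h^+$. Small neighborhoods of these three points give $U_1,U_2,U_3$.

Now let $y_i\in xU_i\cap x'U_i$, and put $z=xp$ and $z'=x'p$. By (8), at most one index $i$ satisfies $(y_ip|z')_z>Q+\delta$. Likewise, at most one satisfies $(y_ip|z)_{z'}>Q+\delta$. For an index satisfying neither,
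$$d(z,z')=(y_ip|z')_z+(y_ip|z)_{z'}\le2(Q+\delta).\qquad∎$$

An acylindrically hyperbolic group has an action as in Lemma 10 which is also *acylindrical* [22, Theorem 1.1]. This means that for every $\eta$ there are $L$ and $D$ such that, given two points at distance at least $L$, at most $D$ group elements move both of them by at most $\eta$.

Take $\eta=2(Q+\delta)$, and choose $g\in\Gamma$ with $d(p,gp)\ge L$. Consider the six traps $U_i$ and $gU_i$, for $i=1,2,3$. Suppose that $x$ and $x'$ both satisfy the frame condition for the same points $y_1,\dots,y_6$. By Lemma 10, applied to $x,x'$ and to $xg,x'g$, the element $x^{-1}x'$ moves each of $p$ and $gp$ by at most $\eta$. The six traps therefore form a frame.

### 3.4. Frames for linear groups

The role of the median is now played by a fact of projective geometry: a projective transformation of a $d$-dimensional vector space is determined by the images of $d+1$ lines in general position. A linear group need not be discrete, so we apply this fact for several absolute values at once and then use the product formula. The use of absolute values and exterior powers follows Tits [25]. For the facts about algebraic groups, see [7].

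Let $\Gamma$ be a finitely generated linear group. We work over the algebraic closure $\mathbf K$ of the field generated by its matrix entries. Let $H^\circ$ be the identity component of the Zariski closure of $\Gamma$. The subgroup $\Gamma_0=\Gamma\cap H^\circ$ has finite index in $\Gamma$, is finitely generated, and is Zariski dense in $H^\circ$.

Dividing $H^\circ$ by its solvable radical and passing to the adjoint group gives a surjection
$$\pi:H^\circ\to H_1\times\cdots\times H_r, \tag{9}$$
where each $H_i$ is a connected simple algebraic group with trivial center. The kernel of $\pi$ is solvable and is normalized by $\Gamma$. Under the hypothesis of Theorem 1, it therefore meets $\Gamma$ in a finite group. By Lemma 7, it suffices to find a frame in the following case, which we assume for the rest of this section:

> $\Gamma$ is a finitely generated Zariski-dense subgroup of a connected simple algebraic group $H$ with trivial center.

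Every nontrivial homomorphism of algebraic groups defined on $H$ is injective. Fix a nontrivial irreducible representation of $H$ on $\mathbf K^N$. Traces and eigenvalues refer to this representation unless stated otherwise. By Zariski density and Burnside's theorem, there are $\gamma_1,\dots,\gamma_{N^2}\in\Gamma$ that form a basis of the matrix algebra. The trace form is nondegenerate, so the regular functions
$$a_i(g)=\operatorname{tr}(g\gamma_i)-\operatorname{tr}(\gamma_i),\qquad 1\le i\le N^2,$$
together determine $g\in H$. They all vanish exactly when $g=o$. Since $\Gamma$ is infinite, its elements have infinitely many different traces.

Let $\mathbf L$ be the field generated by these traces. It is infinite. It is also finitely generated, being a subfield of a finitely generated field. Hence it has a *product formula* [6, Section 1.4]. That is, there are absolute values $|\cdot|_v$ on $\mathbf L$ and weights $n_v>0$ such that every $\xi\in\mathbf L\setminus\{0\}$ satisfies $|\xi|_v=1$ for all but finitely many $v$, and
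$$\prod_v|\xi|_v^{n_v}=1. \tag{10}$$
There are two cases.

- If $\mathbf L$ is a number field, the $v$ are its places. Finitely many are archimedean, and we normalize these as the usual modulus under an embedding in $\mathbf C$.
- Otherwise, $\mathbf L$ is transcendental over its prime field, and the $v$ are the prime divisors of a normal projective model. They are all non-archimedean. An element with $|\xi|_v\le1$ for every $v$ is algebraic over the prime field.

Fix an extension of each $|\cdot|_v$ to $\mathbf K$. Call $v$ *expanding* if some element of $\Gamma$ has an eigenvalue $\lambda$ with $|\lambda|_v>1$.

**Lemma 11.** *There are finitely many expanding $v$, and at least one. There exists $\eta>0$ such that, if $g\in\Gamma$ satisfies $|a_i(g)|_v<\eta$ for all $i$ and all expanding $v$, then $g=o$.*

*Proof.* Expand the identity matrix, and the products $s\gamma_i$ with $s$ in a finite symmetric generating set, in the basis $(\gamma_i)$. The coefficients lie in $\mathbf L$, because the trace form is nondegenerate. They generate a ring that contains the coefficients of every element of $\Gamma$. For all but finitely many $v$, the absolute value is non-archimedean and at most $1$ on this ring. For such $v$, the matrices in $\Gamma$ are uniformly bounded, so $v$ is not expanding.

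If $v$ is not expanding, then every trace has absolute value at most $1$ in the non-archimedean case, and at most $N$ in the archimedean case. Suppose that no $v$ is expanding. If $\mathbf L$ is a number field, the traces are algebraic integers of $\mathbf L$ with bounded conjugates, so there are only finitely many of them. If $\mathbf L$ is not a number field, all the traces are algebraic over the prime field, although they generate $\mathbf L$. Both conclusions are impossible.

Finally, at a non-expanding $v$ we have $|a_i(g)|_v\le1$, or $|a_i(g)|_v\le2N$ if $v$ is archimedean. So if $\eta$ is small enough, a nonzero $a_i(g)$ satisfying the hypothesis would violate (10). ∎

**Lemma 12.** *For every expanding $v$ and every $\eta>0$, there is a finite family of traps with the following property. If $g\in\Gamma$ satisfies $gU\cap U\ne\varnothing$ for every trap $U$ in the family, then $|a_i(g)|_v<\eta$ for all $i$.*

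*Proof.* All norms and limits in this proof refer to $|\cdot|_v$.

*Step 1: a representation with a contracting element.* Choose $g_0\in\Gamma$ with an eigenvalue of absolute value greater than $1$. Suppose that $e$ of its eigenvalues, counted with multiplicity, have the largest absolute value. On $\bigwedge^e\mathbf K^N$, the element $g_0$ has a simple eigenvalue $\lambda$, with $|\lambda|_v>1$, which is strictly larger in absolute value than all the others.

Let $E$ be the composition factor of this $H$-module in which $\lambda$ occurs. It is irreducible and nontrivial. Since $H$ has no nontrivial characters, $d=\dim E\ge2$. Give $E$ the maximum norm in some basis. By the Jordan form of $g_0$, there are $p\in E$ and $\varphi\in E^*$ with $\varphi(p)=1$ such that
$$\lambda^{-\ell}g_0^\ell w\longrightarrow\varphi(w)p\quad\text{as }\ell\to\infty, \tag{11}$$
with an error that is $o(1)\|w\|$ uniformly in $w\in E$.

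For any nonzero $w\in E$ and nonzero $\psi\in E^*$, the regular function $h\mapsto\psi(hw)$ is not identically zero on $H$, because $E$ is irreducible. The variety $H$ is irreducible and $\Gamma$ is dense in it. Consequently,
$$\text{any finitely many such functions are simultaneously nonzero at some }h\in\Gamma. \tag{12}$$

*Step 2: traps.* For small $\theta>0$, put
$$\mathcal C_\theta=\{\xi w:\ \xi\in\mathbf K\setminus\{0\},\ \|w-p\|<\theta\},\qquad U_\theta=\{y\in\Gamma:yp\in\mathcal C_\theta\}.$$
We claim that $U_\theta$ is a trap.

Choose $h_1,\dots,h_d\in\Gamma$ such that every $\varphi(h_ip)$ is nonzero and the functionals $\varphi\circ h_i$ form a basis of $E^*$. This can be done inductively by (12): take a nonzero vector $w$ killed by the functionals already chosen, and require $\varphi(hp)\varphi(hw)\ne0$. There is then a constant $c>0$ such that, for all small $\theta$,
$$\max_i|\varphi(h_iw)|_v\ge c\|w\|\ \text{ for }w\in E,\qquad\min_i|\varphi(h_iw)|_v\ge c\|w\|\ \text{ for }w\in\mathcal C_\theta .$$
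By (11), if $\ell$ is large enough, then $g_0^\ell h_iw\in\mathcal C_\theta$ whenever $w\ne0$ and $|\varphi(h_iw)|_v\ge c\|w\|$. Thus every element of $F=\{g_0^\ell h_1,\dots,g_0^\ell h_d\}$ maps $\mathcal C_\theta$ into itself, and every nonzero vector is mapped into $\mathcal C_\theta$ by some element of $F$. This proves the claim.

*Step 3: general position.* Using (12) again, choose $b_0,\dots,b_d\in\Gamma$ such that any $d$ of the vectors $p_i=b_ip$ form a basis of $E$. Our family consists of the traps $b_0U_\theta,\dots,b_dU_\theta$.

For a tuple $\mathbf w=(w_0,\dots,w_d)$ close to $\mathbf p=(p_0,\dots,p_d)$, write $w_0=\sum_{i=1}^d\xi_iw_i$. Let $M(\mathbf w)$ be the matrix with columns $\xi_1w_1,\dots,\xi_dw_d$. By Cramer's rule, $M(\mathbf w)$ is continuous and invertible near $\mathbf p$.

Suppose that $gb_iU_\theta$ meets $b_iU_\theta$ for every $i$. Then there are tuples $\mathbf w,\mathbf w'$, both within $O(\theta)$ of $\mathbf p$, such that $gw_i$ is a multiple of $w_i'$ for every $i$. Comparing the expansions of $gw_0$ and $w_0'$ shows that $g$ acts on $E$ as a scalar multiple of $M(\mathbf w')M(\mathbf w)^{-1}$. Hence the operator
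$$\iota(g):Y\mapsto gYg^{-1}\quad\text{on }\operatorname{End}(E)$$
tends to the identity as $\theta\to0$, uniformly over all such $g$.

The homomorphism $\iota:H\to\mathrm{SL}(\operatorname{End}E)$ is nontrivial, and hence injective. In characteristic zero, it is therefore an isomorphism onto its closed image. In positive characteristic, it is a purely inseparable isogeny onto its closed image. In either case, a fixed positive power of $a_i(g)$ is a polynomial in the entries of $\iota(g)$. This polynomial vanishes at the identity. So $|a_i(g)|_v<\eta$ for all $i$ once $\theta$ is small enough. ∎

Take $\eta$ from Lemma 11, and collect the traps of Lemma 12 over all expanding $v$. If $y_i\in xU_i\cap x'U_i$ for every trap $U_i$ in this collection, then $g=x^{-1}x'$ satisfies $gU_i\cap U_i\ne\varnothing$ for all $i$. The two lemmas give $x=x'$. The collection is therefore a frame, and Theorem 1 is proved. ∎

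## 4. Proof of Theorem 2

We plant rare defects of all sizes. If the root is the special vertex of a defect, the infection leaves the defect as though it had started at the center.

Give each vertex $z$ an independent radius $r_z\in\{0,1,2,\dots\}$, with
$$\mathbf P\{r_z=r\}=p_r:=\frac{2^{-r-1}}{V(8r)}\qquad(r\ge1).$$
Given the radii, choose the vertices $x_z$ independently, with $x_z$ uniform in the graph ball of radius $r_z$ about $z$. The *zone* of $z$ is the graph ball of radius $4r_z$ about $z$.

Call $z$ *active* if $r_z\ge1$ and its zone meets the zone of no other vertex $z'$ with $r_{z'}\ge r_z$. Active vertices have disjoint zones. A vertex $z'$ that prevents $z$ from being active is within distance $8r_{z'}$ of $z$. So, for $r\ge1$,
$$\mathbf P\{z\text{ is active}\mid r_z=r\}\ge1-\sum_{r'\ge1}p_{r'}V(8r')=\tfrac12 .$$

For an active vertex $z$, define
$$h_z(y)=\min\{3d(x_z,y),\ d(z,y)+3r_z\}.$$
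Give an edge $\{y,y'\}$ with both ends in the zone of $z$ the delay $\max\{1,|h_z(y)-h_z(y')|\}$. Give all remaining edges delay $1$. These delays lie in $\{1,2,3\}$, and their law is invariant.

Fix $r\ge1$, and let $\mathcal E$ be the event that $o$ is active with radius $r$. Then $\mathbf P(\mathcal E)\ge p_r/2$. On $\mathcal E$, write $x=x_o$ and $h=h_o$. If $|y|\ge3r$, then $h(y)=|y|+3r$. In particular, the zone of $o$ is exactly $\{h\le7r\}$. We claim that
$$\tau(x,y)=h(y)\quad\text{for all }y\text{ in this zone}. \tag{13}$$

Across every edge of $G$, the function $h$ changes by at most the delay of that edge. Since $h(x)=0$, this gives $\tau(x,y)\ge h(y)$. For the rever inequality, let $y\ne x$ lie in the zone. If $h(y)=3d(x,y)$, take one step toward $x$. Otherwise $y\ne o$, and we take one step toward $o$. In both cases we reach a neighbor $y'$ with $h(y')\le h(y)-1$. This neighbor lies in the zone, and the delay of $\{y,y'\}$ is $h(y)-h(y')$. Induction on $h(y)$ proves (13).

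By (13), every vertex at distance $4r$ from $o$ is infected at time exactly $7r$. For $y$ outside the zone, $\tau(x,y)$ is therefore $7r$ plus the least delay of a path to $y$ that has only its first vertex in the zone. This quantity does not depend on $x$. Consequently, for $n>V(4r)$ and given $\mathcal E$, the set $A_n(x_o)$ is independent of $x_o$, which is uniform on a ball with $V(r)$ vertices.

Let $\Phi$ have size at most $V(r)/2$. Then
$$\sum_{|x|\le r}\mathbf P\{x\notin\Phi(A_n(x))\}\ge\mathbf P\big(\mathcal E\cap\{x_o\notin\Phi(A_n(x_o))\}\big)\ge\frac{p_r}4 .$$
So the error probability of $\Phi$ is at least $p_r/(4V(r))\ge e^{-Cr}$.

Given a small $\varepsilon$, take the largest $r$ with $e^{-Cr}>\varepsilon$. For $n>V(4r)$, an algorithm with error probability at most $\varepsilon$ must have size greater than $V(r)/2$. By exponential growth, this is at least $\varepsilon^{-\gamma'}$ for a suitable $\gamma'>0$. ∎

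## 5. Proof of Theorem 3

### 5.1. Concentration from nonamenability

For a function $Y$ of the delays and $f\in\Gamma$, let $Y_f$ be the same function evaluated at the translated delays $(\omega_{fe})_e$. In particular, if $Y=\Psi(A_n)$, then $Y_f=\Psi(f^{-1}A_n(f))$.

**Lemma 13.** *Assume* (I)*, and let $\Gamma_0$ be a finitely generated nonamenable subgroup of $\Gamma$. Suppose that a real random variable $Y$ satisfies*
$$\mathbf P\{Y_f-Y>C_0j\}\le C_0e^{-j}\qquad\text{for all }j\ge1\text{ and all }f\in\Gamma_0\text{ with }|f|\le j .$$
*If $\nu$ is a median of $Y$, then $\mathbf P\{|Y-\nu|>u\}\le Ce^{-cu}$ for all $u>0$. The constants depend only on $G$, $\Gamma_0$ and $C_0$.*

*Proof.* Let $\Sigma$ be a finite symmetric generating set of $\Gamma_0$. By Kesten's theorem [19], averaging over $\Sigma$ has norm $\rho<1$ on $\ell^2(\Gamma_0)$. We recall why the operator $Z\mapsto|\Sigma|^{-1}\sum_{s\in\Sigma}Z_s$ then has norm at most $\rho$ on centered square-integrable functions of the delays.

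Take an orthonormal basis of the $L^2$ space of a single delay that contains the constant function $1$. Finite products of basis functions, evaluated at different edges, form an orthonormal basis of the whole $L^2$ space. The group $\Gamma_0$ permutes the nonconstant products with finite stabilizers. The span of each orbit therefore embeds isometrically and equivariantly in $\ell^2(\Gamma_0)$, which gives the bound.

Let $f$ be a product of $m$ independent uniform elements of $\Sigma$, independent of the delays. It follows that, for all intervals $I,J$,
$$\mathbf P\{Y\in I,\ Y_f\in J\}\ge\mathbf P\{Y\in I\}\,\mathbf P\{Y\in J\}-\rho^m . \tag{14}$$
Let $M$ bound the lengths of the elements of $\Sigma$, and put $j=Mm$. Apply (14) first with $I=(-\infty,\nu]$ and $J=(\nu+C_0j,\infty)$, and then with $I=(-\infty,\nu-C_0j)$ and $J=[\nu,\infty)$. In both cases the left side is at most $C_0e^{-j}$. Hence
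$$\mathbf P\{|Y-\nu|>C_0Mm\}\le4\big(\rho^m+C_0e^{-Mm}\big)\qquad\text{for all }m\ge1.\qquad∎$$

### 5.2. Locating the root in the flat directions

Under the hypotheses of Theorem 3, there is a finite-index subgroup $\Gamma_0$ with two homomorphisms
$$\pi:\Gamma_0\to\Gamma',\qquad\chi=(\chi_1,\dots,\chi_d):\Gamma_0\to\mathbf Z^d,$$
such that $\pi$ is onto, $\Gamma'$ has a frame, and $\ker\pi\cap\ker\chi$ is finite. For $\Gamma'\times\mathbf Z^d$, take the two projections.

For a reductive linear group, take $\Gamma_0=\Gamma\cap H^\circ$, restrict the map $\pi$ of (9) to it, and let $\Gamma'=\pi(\Gamma_0)$. This group has a frame by Section 3.4 and Lemma 7(2). The image of $\Gamma_0$ in $H^\circ/[H^\circ,H^\circ]$ is a finitely generated abelian group, and dividing it by its torsion defines $\chi$. The kernel of (9) is the center of $H^\circ$, which meets $[H^\circ,H^\circ]$ in a finite group. So $\ker\pi\cap\ker\chi$ is finite.

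Use the decomposition $y=\overline yt$ from Lemma 7(3), and define
$$w_l(y)=e^{\chi_l(\overline y)},\qquad\Psi_l(A)=\log w_l(A),\qquad 1\le l\le d .$$
The quantity $\Psi_l(A)$ is a smoothed height of $A$ in the $l$-th flat direction. If $y=\overline yt$ and $s\in S$, then $\overline{ys}=\overline y\cdot\overline{ts}$, and $\overline{ts}$ takes finitely many values. Hence $w_l$ satisfies the hypothesis of Lemma 5 for some $\kappa$. For $f\in\Gamma_0$, we have
$$\Psi_l(f^{-1}A)=\Psi_l(A)-\chi_l(f),\qquad|\chi_l(f)|\le\kappa|f| . \tag{15}$$

Let $Y=\Psi_l(A_n)$, and let $f\in\Gamma_0$ with $|f|\le j$. On the event $\tau(o,f)\le C_1j$, (3) and (15) give
$$Y_f-Y\le\kappa j+\log\frac{w_l(B_{\sigma_n+2C_1j})}{w_l(A_n)} .$$
By (4), Lemma 5 and Markov's inequality, the hypothesis of Lemma 13 holds with a constant $C_0$ that does not depend on $n$. The group $\Gamma_0$ is finitely generated and nonamenable, since it has finite index in $\Gamma$. So, if $\nu_{n,l}$ is a median of $Y$,
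$$\mathbf P\{|\Psi_l(A_n)-\nu_{n,l}|>u\}\le Ce^{-cu}. \tag{16}$$

Let $U_1,\dots,U_k$ be a frame in $\Gamma'$ with constant $D$. By Lemma 7, the sets $\widetilde U_i=\pi^{-1}(U_i)T$ are traps in $\Gamma$. Our algorithm returns $A$ if $|A|\le1/\alpha$. Otherwise it returns all $x$ such that
$$|A\cap x\widetilde U_i|\ge\alpha|A|\ \text{ for all }i,\qquad|\Psi_l(x^{-1}A)-\nu_{n,l}|\le u\ \text{ for all }l .$$
This rule commutes with translations. By Lemma 8 and (16), its error probability is at most $C\alpha^c+Ce^{-cu}$.

To bound its size, consider the elements $x=zx_0$ of a fixed coset $z\Gamma_0$. Let $\mu$ be the image of the uniform measure on $A$ under $y\mapsto\pi(\overline{z^{-1}y})$. By (7), the first condition says that $\mu(\pi(x_0)U_i)\ge\alpha$ for all $i$. By Lemma 9, it leaves at most $D\alpha^{-k}$ values of $\pi(x_0)$. By (15), the second condition leaves at most $(2u+1)^d$ values of $\chi(x_0)$. The size is therefore at most
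$$[\Gamma:\Gamma_0]\cdot|\ker\pi\cap\ker\chi|\cdot D\alpha^{-k}(2u+1)^d .$$
Taking $\alpha$ to be a suitable power of $\varepsilon/2$ and $u=C\log(2/\varepsilon)$ completes the proof. ∎

## 6. Proof of Theorem 4

For the first claim, let $Y=\operatorname{ecc}_n(o)$, and let $a>0$ be a lower bound on the delays. By (3) and (5),
$$Y_f=\max_{y\in A_n(f)}d(f,y)\le Y+|f|+1+2\tau(o,f)/a .$$
Together with (4), this verifies the hypothesis of Lemma 13 for $\Gamma_0=\Gamma$, uniformly in $n$. The claim follows.

For the second claim, apply Lemma 10 to the action of $\Gamma$ on $G$, with $p=o$. Let $U$ be either $U_1$ or $U_2$. For an integer $m\ge1$, take $j=Mm$ and $f=f_m\cdots f_1$ as in the proof of Lemma 8.

A non-elementary hyperbolic group is nonamenable. So there is $c>0$ such that every finite set $A$ has at least $c|A|$ outside neighbors. Since all delays are at most $b$,
$$|B_{t+b}(x)|\ge(1+c)|B_t(x)|\qquad\text{for all }t\ge0. \tag{17}$$
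If $n<e^{C_2j}$, then (17) gives $\sigma_n\le Cj$, and so $\operatorname{ecc}_n(o)\le Cj$. Since $\operatorname{ecc}_n(x)\ge|x|$, the desired inequality then holds with $u=Cj$.

Suppose now that $n\ge e^{C_2j}$, and let $n'$ be as in Lemma 6. By (17), $\sigma_n(f)\le\sigma_{n'}(f)+Cj$. By (3) and (5), every vertex of $A_n$ is therefore within distance $Cj$ of $A_{n'}(f)$.

Let $y$ be an element of maximal length in $f^{-1}A_{n'}(f)$, with ties broken by a fixed enumeration of $\Gamma$. Then
$$\operatorname{ecc}_n(o)\le|y|+Cj\le|fy|+C'j .$$
The element $y$ is independent of $f$. By (6) and Lemma 6, we have $fy\in A_n\cap U$ with probability at least $1-q^m-2e^{-j}$.

Apply this to both traps. With probability at least $1-Ce^{-cm}$, there are $y_1\in A_n\cap U_1$ and $y_2\in A_n\cap U_2$, each of length at least $\operatorname{ecc}_n(o)-Cm$. Since $(y_1|y_2)_o\le Q$, inequality (8) shows that every $x\in\Gamma$ satisfies $(x|y_i)_o\le Q+\delta$ for some $i\in\{1,2\}$. For that $i$,
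$$\operatorname{ecc}_n(x)\ge d(x,y_i)\ge|x|+|y_i|-2(Q+\delta)\ge\operatorname{ecc}_n(o)+|x|-C'm .$$
Taking $m$ proportional to $u$ proves the theorem. ∎
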